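# A Square-Root Law for Unsupervised Skill Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many skills does an agent learn by maximizing mutual information in a typical environment? Prior work bounds this number by the number of states, under a regularity assumption. We show that the assumption holds for almost all dynamics, and that the bound is far from the typical answer. In an MDP with a fixed start state, $n$ further states and uniformly random transitions, the optimum is unique and uses $(c+o(1))\sqrt n$ skills. The constant $c$ is an explicit function of the discount factor and the number of actions. The proof rests on an exact identity that counts the skills by measuring how their average state distribution responds to changes in the dynamics.

## 1 Introduction

Mutual information skill learning (MISL) looks for policies that can be told apart by the states they visit [1, 2]. Eysenbach, Salakhutdinov and Levine [3] described its solutions geometrically. The feasible state marginals form a polytope, the skills are vertices on the boundary of the smallest KL ball containing it, and the center of that ball is their average. Assuming that the vertices are not concyclic, they concluded that there are at most as many skills as states. Their illustrations use randomly sampled dynamics with three states.

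We ask what happens to this experiment when the number of states is large. Dimension counting offers little guidance: the polytope has full dimension, and there are exponentially many deterministic policies. The standard bounds place the number of skills anywhere between a constant and the number of states.

Our main contribution is to show that it grows as the square root of the number of states, and to determine the leading constant. This holds even with two actions. We also prove that the regularity assumption of [3] holds almost surely, so the number of skills is well defined.

## 2 Prior Work

The closest work is [3]. Its upper bound is an instance of the classical bound on the support of a capacity-achieving input [4, §4.5]. Yang et al. [5] drop the regularity assumption, compare the multiple optima that can then arise, and propose objectives that discover more vertices. Ji et al. [6] identify the KL radius from a given start state with the empowerment of that state. To our knowledge, the typical number of skills has not been determined.

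In information theory, Sutter, Sutter and Lygeros [7] compute the limiting capacity of a channel with independent random rows. Support sizes have been studied for structured channels, such as the Gaussian channel [8, 9]. Our channel has exponentially many inputs, whose output distributions are dependent, nonlinear functions of the same random transitions.

Our method borrows from statistics. Stein's formula [10] relates the size of the lasso's support to a divergence [11], and Bellec and Zhang [12] control its fluctuations with a second-order Stein formula. We use both ideas. The new ingredient is a divergence formula for MISL, in which the randomness enters through the dynamics.

## 3 Preliminaries

Fix a number of actions $k\ge2$ and a discount factor $\gamma\in(0,1)$. The states are $0,1,\dots,n$. The agent starts at state $0$, which is never re-entered. In a *random MDP*, the distributions $P(\cdot\mid s,b)$ are independent and uniform on the probability simplex over $[n]=\{1,\dots,n\}$.

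For $u,v\in\mathbb R^n$, write $\langle u\rangle=\frac1n\sum_ju(j)$, $\langle u,v\rangle=\langle uv\rangle$, $\|u\|^2=\langle u^2\rangle$ and $\|u\|_1=\langle|u|\rangle$. Products, quotients and logarithms act entrywise. For densities, meaning nonnegative vectors of mean one, let $D(f\|g)=\langle f,\log(f/g)\rangle$.

For a *row* $i=(s,b)$, put $X_i=nP(\cdot\mid s,b)$ and $Z_i=X_i-1$. Rows with $s=0$ are *start rows*, and the others are *inner rows*. The dynamics $X$ range over a product of simplices $\Omega$.

A deterministic policy $\pi$ with first action $\pi(0)=a$ has discounted state marginal $(1-\gamma)\delta_0+\gamma f^\pi/n$. The density $f^\pi$ solves the flow equation

$$f^\pi=f_a+T_\pi f^\pi,\qquad f_a=\gamma+(1-\gamma)X_{0a},\qquad T_\pi v=\frac\gamma n\sum_{s\in[n]}v(s)Z_{s\pi(s)}.\tag{1}$$

The operator $T_\pi$ maps into the mean-zero vectors, on which it contracts $\|\cdot\|_1$ by $\gamma$. Hence $1-T_\pi$ is invertible. The adjoint is $(T_\pi^*v)(s)=\gamma\langle Z_{s\pi(s)},v\rangle$.

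### 3.1 Skill Learning

Skills lie at vertices [3], so MISL chooses a distribution $\mu$ over deterministic policies. The maximal mutual information is $\gamma I$, where

$$I=\max_\mu\sum_\pi\mu_\pi D(f^\pi\|g),\qquad g=\sum_\pi\mu_\pi f^\pi .$$

By strict concavity of entropy, all maximizers give the same *center* $g$, which is therefore continuous in $X$. The *skills* are the policies in the support of a maximizer. The optimality conditions [4, Theorem 4.5.1] state that

$$D(f^\pi\|g)\le I\ \text{ for all }\pi,\quad\text{with equality for every skill.}\tag{2}$$

Throughout, $x\lesssim y$ and $x=\tilde O(y)$ mean that $|x|\le y(\log n)^C$ for large $n$, where $C$ depends only on $k$ and $\gamma$.

## 4 Overview of Main Results

Let $E_1,\dots,E_k$ be independent standard exponential variables. Put $F_a=\gamma+(1-\gamma)E_a$ and $\bar F=\frac1k\sum_aF_a$, and define

$$\beta=\mathbb E[1/\bar F],\qquad \sigma^2=\operatorname{Var}\log(F_1/\bar F).$$

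Let $m_k$ be the expected maximum of $k$ independent standard Gaussians.

**Theorem 4.1.** *In a random MDP, the MISL optimum is almost surely unique. Its number of skills $K$ satisfies*

$$\mathbb E\,\big|K-c\sqrt n\big|\lesssim n^{5/12},\qquad c=\frac{\gamma\,\beta\,m_k}{\sigma}.$$

*In particular, $K/\sqrt n\to c$ in probability.*

As $\gamma\to1$, the constant satisfies $c\sim m_k/\big((1-\gamma)\sqrt{1-1/k}\big)$. With two actions this is $\sqrt{2/\pi}$ times the effective horizon $1/(1-\gamma)$.

Uniqueness follows from (2) and the next result, which is a precise form of the regularity assumption in [3].

**Theorem 4.2.** *Let $n\ge2$. For almost every $X$, any set of deterministic policies at equal divergence from a common positive density has linearly independent vectors $f^\pi$.*

The proof is in Appendix A.1. The rest of our analysis uses the following notation.

| Symbol | Meaning |
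|---|---|
| $r^\pi=\log(f^\pi/g)$ | Intrinsic reward of skill $\pi$ |
| $V^\pi=(1-T_\pi^*)^{-1}r^\pi$ | Its value function, up to an additive constant |
| $\bar f=\frac1k\sum_af_a$, $\ r_a=\log(f_a/\bar f)$ | Center and rewards predicted from the start rows |
| $h=\log(g/\bar f)$ | Correction to the predicted center |
| $p_a$ | Probability of first action $a$ under $\mu$ |

## 5 The Skills of a Random MDP

### 5.1 What Does a Typical MDP Look Like?

We will need a direction in which all skills have nearly the same nonzero value. Let $\Sigma$ be the covariance matrix of $(\log(F_a/\bar F))_a$. It is nonsingular, because no nontrivial combination $\sum_a\alpha_a\log q_a$ is constant on an open subset of the simplex. Define the mean-zero vectors

$$\xi_a=\sum_{a'}(\Sigma^{-1})_{aa'}\big(r_{a'}-\langle r_{a'}\rangle\big),\qquad \xi=\sum_a\xi_a .$$

They depend only on the start rows. Their entries are $\tilde O(1)$, since $\gamma\le f_a\le n$.

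Integration by parts on $\Omega$ produces boundary terms, so we also need estimates on its faces. A *face measure* is the uniform measure conditioned on one entry $X_i(j)$ being zero. We call an event *typical* if it fails with probability $n^{-\omega(1)}$ under the uniform measure and, uniformly, under every face measure.

**Lemma 5.1.** *Statements (a)–(c) are typical.*

*(a) All rows have $\|X_i\|_\infty\lesssim1$. For all $v$, $a$ and $j$,*

$$\sum_{i\text{ inner}}\langle Z_i,v\rangle^2\lesssim\|v\|^2,\qquad \frac1n\sum_{s\in[n]}X_{0a}(s)\min_bX_{sb}(j)\ge\frac1{2k}.$$

*(b) For any given random vector $v$ independent of row $i$, both $\langle Z_i,v\rangle$ and $\langle Z_i^2-1,v\rangle$ are $\tilde O(n^{-1/2}\|v\|)$.*

*(c) Up to errors $\tilde O(n^{-1/2})$, the divergence $D(f_a\|\bar f)$ does not depend on $a$, and*

$$\langle1/\bar f\rangle=\beta,\qquad\|r_a-\langle r_a\rangle\|^2=\sigma^2,\qquad\langle Z_{0a},Z_{0a'}\rangle=\langle\xi_a,r_{a'}\rangle=\mathbf 1[a=a'].$$

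*(d) Given start rows satisfying (c) and a uniformly distributed inner row $i$, the distribution function of $\sqrt n\langle Z_i,r_a\rangle$ is uniformly within $\tilde O(n^{-1/2})$ of that of $N(0,\sigma^2)$.*

Fix a smooth cutoff $\chi:\Omega\to[0,1]$ that equals $1$ where (a) holds, and is supported where (a) holds with its constants relaxed by a factor of two. The quantities in (a) have polynomial Lipschitz constants, so we can take $\nabla\chi$ polynomially bounded. On the support of $\chi$,

$$\frac{\gamma(1-\gamma)}{4k}\le f^\pi\lesssim1,\qquad\Big\|\sum_{i\text{ inner}}\alpha_iZ_i\Big\|^2\lesssim\sum_i\alpha_i^2,\qquad\|T_\pi\|\lesssim n^{-1/2}\tag{3}$$

for every $\pi$ and $\alpha$. The lower bound counts only visits at time two. The upper bound holds because $f^\pi$ is a convex combination of rows. The middle estimate is dual to the sum-of-squares bound in (a), and it implies the last. In particular, $\|V^\pi\|\lesssim1$ there.

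### 5.2 Where Do the Skills Lie?

Let $\pi_a$ take first action $a$ and then maximize $\langle Z_{sb},r_a\rangle$ over $b$ at each state $s$. Put $Y_a=T_{\pi_a}f_a$. The skills form $k$ tight clusters around these greedy policies.

**Lemma 5.2.** *Typically, the following hold for every optimal $\mu$ and every skill $\pi$, with $a=\pi(0)$.*

*(i) The quantities $\max_{a'}|p_{a'}-1/k|$, $\|h\|$ and $\|V^\pi-r_a\|$ are $\tilde O(n^{-1/2})$.*

*(ii) The skill $\pi$ differs from $\pi_a$ at $\tilde O(n^{2/3})$ states, and*

$$\Big\|h-\sum_{a'}\frac{(p_{a'}-1/k)f_{a'}+Y_{a'}/k}{\bar f}\Big\|_1\lesssim n^{-2/3}.$$

*(iii) For every inner row, $\langle Z_i\xi,V^\pi-r_a\rangle\lesssim n^{-2/3}$.*

Both lemmas are proved in Appendix A.2.

### 5.3 Why a Square Root?

The exponent has a heuristic explanation, which the proof does not use. At a typical state, the best action leads by order $n^{-1/2}$. If many skills switch action there, the center moves toward the new action's successors, and that action's value drops by order $1/n$. So the skills of a cluster should disagree at a fraction $n^{-1/2}$ of the states, and each disagreement should impose one tie.

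This does not count the skills, since a few skills could disagree at many states. The next section supplies an exact count.

## 6 Counting Skills by Perturbing the Dynamics

### 6.1 Can Skills Be Counted Without Being Found?

The optimum is definable in the real exponential field, which is o-minimal [13]. We use two standard consequences [14]. First, outside a closed null set, $\mu$ is $C^2$ with locally constant support. Second, the continuous function $g$ is piecewise monotone and $C^1$ in each coordinate along any segment, and hence absolutely continuous there.

Work outside the null sets above and in Theorem 4.2. Let $\mathcal H$ be the span of the vectors $f^\pi/g$ over all skills, so $\dim\mathcal H=K$. Let $\Pi$ be the orthogonal projection onto $\mathcal H$ for the inner product $\langle guv\rangle$. The dual basis $\lambda_\pi\in\mathcal H$ satisfies $\langle f^{\pi'},\lambda_\pi\rangle=\mathbf 1[\pi=\pi']$ for skills $\pi,\pi'$.

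Move row $i$ in a mean-zero direction $A$, and denote derivatives by dots. By (1),

$$\dot f^\pi=w_i^\pi(1-T_\pi)^{-1}A,\qquad w^\pi_{sb}=\tfrac\gamma nf^\pi(s)\mathbf 1[\pi(s)=b],\qquad w^\pi_{0a}=(1-\gamma)\mathbf 1[\pi(0)=a].$$

Define the *response* by

$$R_i[A]=\sum_{\text{skills }\pi}y_\pi\lambda_\pi,\qquad y_\pi=\langle\dot f^\pi,r^\pi\rangle=w_i^\pi\langle A,V^\pi\rangle .$$

Put $\omega_i=1/n$ for inner rows and $\omega_i=1$ for start rows.

**Lemma 6.1 (Counting identity).** *For every mean-zero $A$,*

$$\sum_{\text{skills }\pi}\langle A,V^\pi\rangle=\sum_{i\text{ inner}}\langle Z_i,R_i[A]\rangle+\frac1{1-\gamma}\sum_a\langle f_a,R_{0a}[A]\rangle.\tag{4}$$

*Moreover, on the support of $\chi$,*

$$\|R_i[A]-\dot g/g\|\lesssim\omega_i\|A\|.\tag{5}$$

*Proof.* On the right of (4), the coefficient of $\langle A,V^\pi\rangle$ is $\langle T_\pi f^\pi+f_{\pi(0)},\lambda_\pi\rangle$. By (1), this equals $\langle f^\pi,\lambda_\pi\rangle=1$.

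Put $\ell=\dot g/g$ and $e=\sum_\pi\mu_\pi\dot f^\pi$. Differentiating the equalities in (2), and then averaging them under $\mu$, gives

$$\langle f^\pi,\ell+\dot I\rangle=y_\pi,\qquad\dot I=\sum_\pi\mu_\pi y_\pi.\tag{6}$$

Thus $R_i[A]=\Pi(\ell+\dot I)$. Both $1$ and $\ell-e/g=\sum_\pi\dot\mu_\pi f^\pi/g$ lie in $\mathcal H$. Hence $R_i[A]-\ell=\dot I-(1-\Pi)(e/g)$, and (5) follows from (3). ∎

The sum on the left of (4) is not weighted by $\mu$. For $A=\xi$, every skill contributes almost exactly one, however small its probability.

### 6.2 How Sensitive Is the Center?

We want to evaluate the right side of (4) by integrating by parts. The direction $\xi$ crosses the boundary of the simplex, so we separate out a part that is tangent to the boundary. For an inner row, define

$$M_i=X_i\big(\xi-\langle X_i,\xi\rangle\big),\qquad\theta_{ia}=\langle\xi-M_i,r_a\rangle,\qquad\zeta_i=\xi-M_i-\sum_a\theta_{ia}\xi_a .$$

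Since $\xi-M_i=-Z_i\xi+X_i\langle Z_i,\xi\rangle$, Lemma 5.1(b) shows that typically $\theta_{ia}\lesssim n^{-1/2}$.

The field $M_i$ is tangent to the boundary. Its derivative in $X_i$ is $v\mapsto v(\xi-\langle X_i,\xi\rangle)-X_i\langle v,\xi\rangle$. On mean-zero vectors, this map has trace $-S_i$, where $S_i=n\langle Z_i,\xi\rangle$. Writing $\partial_i$ for differentiation along $M_i$, the divergence theorem gives

$$\mathbb E[\partial_iu]=\mathbb E[S_iu]\tag{7}$$

for smooth $u$, also conditionally on all other rows.

**Lemma 6.2.** *For every inner row $i$ and action $a$,*

$$\mathbb E\chi\|R_i[M_i]\|^2\lesssim n^{-1/2},\qquad\mathbb E\chi\|R_i[\zeta_i]\|^2\lesssim n^{-2/3},$$

$$\mathbb E\chi\|R_i[\xi_a]\|^2\lesssim1,\qquad\mathbb E\chi\|R_{0a}[\xi]\|^2\lesssim n^{1/2}.$$

### 6.3 How Many Skills Does a Random MDP Have?

Let $W=\sum_{i\text{ inner}}(S_iZ_i-M_i)$. The next lemma replaces the response of the center by the center itself.

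**Lemma 6.3.** $\ \mathbb E\,\mathbf 1[\chi=1]\,\Big|\sum_{i\text{ inner}}\langle Z_i,R_i[M_i]\rangle-\langle W,h\rangle\Big|\lesssim n^{1/4}.$

Lemma 5.2 locates the center accurately enough to evaluate the result.

**Lemma 6.4.** $\ \mathbb E\,\chi\,\big|\langle W,h\rangle-c\sqrt n\big|\lesssim n^{1/3}.$

Lemmas 6.2–6.4 are proved in Appendices A.3–A.5.

*Proof of Theorem 4.1.* Let $\mathcal E$ be the event that $\chi=1$, all $\theta_{ia}$ are $\tilde O(n^{-1/2})$, and $\langle\xi,V^\pi\rangle=1+\tilde O(n^{-1/2})$ for every skill. It is typical by Lemmas 5.1 and 5.2(i). Since $K\le n$, its complement contributes $o(1)$ to our expectations.

On $\mathcal E$, identity (4) reads

$$K\big(1+\tilde O(n^{-1/2})\big)=\sum_i\langle Z_i,R_i[M_i]\rangle+\sum_i\langle Z_i,R_i[\xi-M_i]\rangle+\sum_a\frac{\langle f_a,R_{0a}[\xi]\rangle}{1-\gamma},$$

where $i$ ranges over inner rows. We estimate each term in $L^1(\mathcal E)$. The first is $c\sqrt n+\tilde O(n^{1/3})$ by Lemmas 6.3 and 6.4. The third is $\tilde O(n^{1/4})$ by Lemma 6.2.

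For the second, take a basis $v_1,\dots,v_K$ of $\mathcal H$ that is orthonormal for $\langle\cdot,\cdot\rangle$. Lemma 5.1(a) gives $\sum_{i,m}\langle Z_i,v_m\rangle^2\lesssim K$. All responses lie in $\mathcal H$, so Cauchy–Schwarz yields

$$\sum_i\langle Z_i,R_i[\xi-M_i]\rangle\lesssim\sqrt K\,\Big(\sum_i\|R_i[\xi-M_i]\|^2\Big)^{1/2}.$$

By Lemma 6.2, the sum of squares has expectation $\tilde O\big(n(n^{-2/3}+n^{-1})\big)=\tilde O(n^{1/3})$ on $\mathcal E$. Altogether,

$$\mathbb E|K-c\sqrt n|\lesssim n^{1/3}+n^{1/6}\sqrt{\mathbb EK}+n^{-1/2}\,\mathbb EK.$$

This forces $\mathbb EK=O(\sqrt n)$. Substituting that bound on the right proves the theorem. ∎

### 6.4 Implications for Skill Learning

In this model, a skill set of size about $c\sqrt n$ is necessary and sufficient to reach the optimum. Allowing one skill per state leaves almost all of them redundant.

The number of unique skills is also a poor measure of diversity. The skills fall into only $k$ clusters. By (3) and Lemma 5.2, any $k$ policies with distinct first actions typically come within $\tilde O(n^{-1/2})$ of the optimal mutual information. The remaining skills are near-duplicates.

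### 6.5 Limitations of Analysis

As in [3], we study the exact optimum, with the distribution over skills optimized. We assume dense random transitions and a single start state, and we fix $k$ and $\gamma$ before letting $n$ grow. We make no claim about sparse dynamics, a diffuse initial distribution, or a fixed uniform distribution over skills. We do not expect the error exponent $5/12$ to be optimal.

## 7 Conclusion

In a random MDP, maximizing mutual information has a unique solution, and its number of skills is asymptotically an explicit multiple of the square root of the number of states. The flow equation makes this count possible: it expresses the number of skills through the sensitivity of their average, which can be estimated without knowing which policies are selected.

## A Proofs

### A.1 Proof of Theorem 4.2

Suppose an equidistant set is dependent, and take a minimal dependent subset $\mathcal P$. Then $|\mathcal P|\le n+1$, and there is a relation $\sum_{\pi\in\mathcal P}\alpha_\pi f^\pi=0$, unique up to scale, with all $\alpha_\pi\ne0$. Taking means gives $\sum_\pi\alpha_\pi=0$. Equidistance therefore implies

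$$\sum_{\pi\in\mathcal P}\alpha_\pi\sum_jf^\pi(j)\log f^\pi(j)=0.\tag{8}$$

There are finitely many sets $\mathcal P$. Suppose that one of them is minimally dependent and satisfies (8) with positive probability.

**Proportional coordinates.** Let $P_\pi$ be the transition matrix of $\pi$ on $[n]$, and let $u$ be column $j$ of $(1-\gamma P_\pi)^{-1}$. Then

$$f^\pi(j)=(1-\gamma)\sum_sX_{0\pi(0)}(s)u(s).$$

The vector $u$ is positive and satisfies $u(s)=\gamma\langle X_{s\pi(s)},u\rangle$ for $s\ne j$. So it has a unique maximum, at $j$. In particular, $f^\pi(j)$ is a nonconstant affine function of the start rows.

If $f^{\pi'}(j')$ is a proportional function, then $\pi'(0)=\pi(0)$ and the two columns are proportional. Thus $j'=j$, and $u(s)=\gamma\langle X_{s\pi'(s)},u\rangle$ for $s\ne j$. When $\pi'(s)\ne\pi(s)$, this equation has probability zero, because $X_{s\pi'(s)}$ is independent of the nonconstant vector $u$. Hence, for almost all inner rows, proportionality forces $j'=j$ and $\pi'=\pi$ away from state $j$.

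**Analytic continuation.** By Fubini's theorem, we can fix such inner rows and a line of start rows, parametrized by $t$, with two properties:

- The line meets the bad event in a set of positive length.
- Each $f^\pi(j)$ is nonconstant on the line, and nonproportional functions have different zeros.

The matrix $(f^\pi(j))_{j,\pi\in\mathcal P}$ has rank $|\mathcal P|-1$ for infinitely many $t$. So $\alpha$ can be chosen polynomial in $t$, with no entry identically zero. By analyticity, (8) holds on an interval.

Continue (8) once around the zero of $f^\pi(j)$ in the complex plane. Its left side changes by a nonzero constant times $\sum\alpha_{\pi'}f^{\pi'}(j')$, summed over the pairs sharing that zero. This sum must vanish identically, so it contains a pair other than $(\pi,j)$.

Thus, for every $\pi\in\mathcal P$ and every $j\in[n]$, some member of $\mathcal P$ differs from $\pi$ exactly at $j$. Splitting by the action at state $n$ and inducting gives $|\mathcal P|\ge2^n>n+1$, a contradiction. ∎

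### A.2 Proofs of Lemmas 5.1 and 5.2

*Proof of Lemma 5.1.* Write $X_i=E_i/\langle E_i\rangle$, where the vectors $E_i$ have independent standard exponential entries. A face measure sets one entry to zero. Typically all entries are at most $\log^2n$ and $\langle E_i\rangle=1+\tilde O(n^{-1/2})$.

After truncation, Hoeffding's inequality gives (b), (c) and the last part of (a). Here we use that $f_a\ge\gamma$ and that a minimum of $k$ exponentials has mean $1/k$.

A $kn\times n$ matrix with independent centered entries bounded by $B$ has norm $O(B\sqrt n)$, except with probability $2e^{-n}$ [15, Theorem 4.4.5]. The rows $Z_i$ arise from $E_i-1$ by centering and bounded rescaling, which gives the sum-of-squares bound in (a). Setting one entry to zero stays within all these error bounds.

For (d), apply the Berry–Esseen theorem to the numerator of

$$\sqrt n\langle Z_i,r_a\rangle=\frac{\sqrt n\,\langle E_i-1,\,r_a-\langle r_a\rangle\rangle}{\langle E_i\rangle}.$$

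The denominator typically changes the value by $\tilde O(n^{-1/2})$. ∎

*Proof of Lemma 5.2.* **(i)** By (3), every policy satisfies $\|f^\pi-f_{\pi(0)}\|\lesssim n^{-1/2}$. So $g$ is within $\tilde O(n^{-1/2})$ of $g_p=\sum_ap_af_a$. On the range of densities in (3), $D$ is $\tilde O(1)$-Lipschitz. Hence (2) gives $D(f_a\|g_p)\le I+\tilde O(n^{-1/2})$, with a matching lower bound when $p_a>0$.

Put $d_a=p_a-1/k$. These numbers sum to zero, and $d_a<0$ when $p_a=0$. With Lemma 5.1(c), we get

$$\langle g_p-\bar f,\log(g_p/\bar f)\rangle=\sum_ad_a\big[D(f_a\|\bar f)-D(f_a\|g_p)\big]\le\tilde O(n^{-1/2})\,|d|.$$

The left side is at least $\|g_p-\bar f\|^2$ divided by a power of $\log n$. Also, $g_p-\bar f=(1-\gamma)\sum_ad_aZ_{0a}$ has norm of order $|d|$. Thus $|d|\lesssim n^{-1/2}$, and the other two bounds follow from (3).

**(ii)** Let $\pi'$ differ from the skill $\pi$ only at $s\in[n]$. By (2), convexity of $D$, and (1),

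$$0\ge\langle f^{\pi'}-f^\pi,r^\pi\rangle=\frac\gamma nf^{\pi'}(s)\,\langle Z_{s\pi'(s)}-Z_{s\pi(s)},V^\pi\rangle .$$

So $\pi(s)$ maximizes $\langle Z_{sb},V^\pi\rangle$ over $b$.

By Lemma 5.1(d) and a Chernoff bound, typically only $O(n^{2/3})$ states have two values $\langle Z_{sb},r_a\rangle$ within $n^{-5/6}$ of each other. Under a face measure, we discard the one affected state. At any other state, $\pi(s)\ne\pi_a(s)$ requires $|\langle Z_{sb},V^\pi-r_a\rangle|\ge n^{-5/6}/2$ for some $b$. By (i) and Lemma 5.1(a), there are $\tilde O(n^{-1}n^{5/3})=\tilde O(n^{2/3})$ such states.

Consequently, (3) gives

$$\|f^\pi-f_a-Y_a\|\le\|T_\pi(f^\pi-f_a)\|+\|(T_\pi-T_{\pi_a})f_a\|\lesssim n^{-2/3}.\tag{9}$$

Average this under $\mu$, noting that $\|d_aY_a\|\lesssim1/n$. The expansion of $h$ then follows from $\|\log(u/v)-(u-v)/v\|_1=O(\|u-v\|^2)$, which holds for densities bounded below.

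**(iii)** We have $V^\pi-r_a=\log(f^\pi/f_a)-h+T_\pi^*V^\pi$. The policies $\pi$ and $\pi_a$ are greedy for $V^\pi$ and $r_a$ respectively, so

$$|(T_\pi^*V^\pi-T_{\pi_a}^*r_a)(s)|\le\max_b|\langle Z_{sb},V^\pi-r_a\rangle|.$$

This difference therefore has norm $\tilde O(1/n)$. By (9) and (ii), up to an error $\tilde O(n^{-2/3})$ in $\|\cdot\|_1$,

$$V^\pi-r_a=\Big(\frac{Y_a}{f_a}-\sum_{a'}\frac{Y_{a'}}{k\bar f}+T_{\pi_a}^*r_a\Big)-\sum_{a'}d_{a'}\frac{f_{a'}}{\bar f}.$$

Pair this with $Z_i\xi$, where $i=(s,b)$. That vector has entries $\tilde O(1)$, so the error contributes $\tilde O(n^{-2/3})$. The last sum contributes $\tilde O(1/n)$ by Lemma 5.1(b).

In the bracket, delete the summand of each $Y_{a'}$ belonging to $s$, and delete coordinate $s$ of $T_{\pi_a}^*r_a$. This changes the bracket by $\tilde O(1/n)$ in $\|\cdot\|_1$. What remains is independent of row $i$ and has norm $\tilde O(n^{-1/2})$, so it also contributes $\tilde O(1/n)$. ∎

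### A.3 Proof of Lemma 6.2

We prove a general estimate. Let $A$ be a smooth vector field on $\Omega$ that moves only row $i$. Assume that, on the support of $\chi$,

$$\|A\|_\infty\lesssim1,\qquad\|\nabla_AA\|\lesssim1,\qquad\operatorname{div}A\lesssim n.$$

Assume also that, for some constant $|\kappa|\le1$, typically every optimal $\mu$ satisfies $\sum_\pi\mu_\pi w_i^\pi\langle A,V^\pi\rangle=\kappa+\tilde O(\varepsilon)$. We claim that

$$\mathbb E\chi\|\nabla_A\log g\|^2+\mathbb E\chi\|R_i[A]\|^2\lesssim n\varepsilon+\omega_i.\tag{10}$$

If $A$ is tangent to the boundary and typically $\operatorname{div}A\lesssim\sqrt n$, then $n\varepsilon$ can be replaced by $\sqrt n\,\varepsilon$.

**Curvature.** Differentiate $\dot I=\sum_\pi\mu_\pi y_\pi$ along a straight line in direction $A$. By (6), $\sum_\pi\dot\mu_\pi y_\pi=\langle g\ell-e,\ell\rangle$. Also, $\dot y_\pi=\langle\ddot f^\pi,r^\pi\rangle+\langle\dot f^\pi,\dot f^\pi/f^\pi-\ell\rangle$. Adding these gives

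$$\ddot I=\sum_\pi\mu_\pi\Big[\big\langle f^\pi(\dot f^\pi/f^\pi-\ell)^2\big\rangle+\langle\ddot f^\pi,r^\pi\rangle\Big].$$

For a start row, $\ddot f^\pi=0$. For an inner row, $\ddot f^\pi=2(1-T_\pi)^{-1}\dot T_\pi\dot f^\pi$ has norm $\tilde O(n^{-3/2})$. In both cases $\|\dot f^\pi\|\lesssim\omega_i$. Therefore, almost everywhere on the support of $\chi$,

$$\tfrac12\langle g\ell^2\rangle\le\nabla^2I(A,A)+\tilde O(\omega_i)=\nabla_A(\nabla_AI)+\tilde O(\omega_i).\tag{11}$$

The last step uses $\nabla I\cdot\nabla_AA\lesssim\omega_i$.

**Integration by parts.** Each entry $X_i(j)$ has density $(n-1)/n$ at zero. For smooth $u$, the divergence theorem gives

$$\mathbb E[\chi\nabla_Au]=-\mathbb E[u\operatorname{div}(\chi A)]-\frac{n-1}n\sum_j\mathbb E\big[\chi\,u\,A(j)\mid X_i(j)=0\big].\tag{12}$$

Let $U$ have a smooth density compactly supported in the interior of $\Omega$. Put $I_\eta(X)=\mathbb E_U\,I((1-\eta)X+\eta U)$, and apply (12) with $u=\nabla_AI_\eta-\kappa$. We let $\eta\to0$ with $n$ fixed.

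Near the support of $\chi$, the function $I$ is a maximum over $\mu$ of functions with uniformly bounded second derivatives. So the Hessians of $I_\eta$ are bounded below, and they converge almost everywhere to that of $I$. By Fatou's lemma, $\mathbb E[\chi\nabla_A\nabla_AI]$ is at most the lower limit of (12).

Maximizers at nearby points accumulate at maximizers for $X$. Thus every limit point of $\nabla_AI_\eta(X)$ is a convex combination of the values $\sum_\pi\mu_\pi y_\pi$ at optimal $\mu$. This includes boundary points $X$. Hence $\limsup|u|$ is typically $\tilde O(\varepsilon)$, and it is $\tilde O(1)$ throughout the support of $\chi$.

The right side of (12) is therefore $\tilde O(n\varepsilon)+n^{-\omega(1)}$ in the limit. For a tangent field the boundary sum vanishes, which gives the stated improvement. Combining this with (11) and (5) proves (10).

**The four fields.** The regularity hypotheses follow by differentiating the definitions. For the start row, note that $\xi$ is a centered entrywise function of the start rows whose partial derivatives are bounded.

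- For $M_i$, take $\kappa=0$ and $\varepsilon=1/n$. This field is tangent, and typically $S_i\lesssim\sqrt n$.
- For $\zeta_i$, typically $\langle\zeta_i,r_a\rangle\lesssim1/n$ by Lemma 5.1(c), and $\|\zeta_i+Z_i\xi\|\lesssim n^{-1/2}$. Parts (i) and (iii) of Lemma 5.2 give $\langle\zeta_i,V^\pi\rangle\lesssim n^{-2/3}$. Take $\kappa=0$ and $\varepsilon=n^{-5/3}$.
- For $\xi_a$ on an inner row, take $\kappa=0$ and $\varepsilon=1/n$.
- For $\xi$ on a start row, Lemma 5.2(i) allows $\kappa=(1-\gamma)/k$ and $\varepsilon=n^{-1/2}$. ∎

### A.4 Proof of Lemma 6.3

Here $i$ and $i'$ range over inner rows. For smooth functions $\psi_i$, put $\Delta=\sum_i(S_i\psi_i-\partial_i\psi_i)$. The operators $\partial_i$ commute, and $\partial_iS_{i'}=0$ for $i\ne i'$. Applying (7) twice gives the second-order Stein formula (compare [12, Eq. 2.15]):

$$\mathbb E\Delta^2=\mathbb E\sum_i(\partial_iS_i)\psi_i^2+\mathbb E\sum_{i,i'}(\partial_i\psi_{i'})(\partial_{i'}\psi_i).\tag{13}$$

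By density, it extends to the Sobolev space $W^{1,2}(\Omega)$.

Take $\psi_i=\chi\langle Z_i,h\rangle$. These functions lie in $W^{1,2}(\Omega)$: they are absolutely continuous on lines, and (10) for constant fields makes their partial derivatives square integrable. We have $\partial_iS_i=n\langle M_i,\xi\rangle\lesssim n$ and

$$\partial_{i'}\psi_i=\chi\langle Z_i,\partial_{i'}h\rangle+\mathbf 1[i=i']\,\chi\langle M_i,h\rangle+(\partial_{i'}\chi)\langle Z_i,h\rangle .$$

The last term is polynomially bounded and typically zero. Bound the double sum in (13) by $\sum_{i,i'}(\partial_{i'}\psi_i)^2$. Then Lemma 5.1(a), Lemma 5.2(i) and the tangent case of (10) give

$$\mathbb E\Delta^2\lesssim1+n\,\mathbb E\chi\|h\|^2+\sum_i\mathbb E\chi\|\partial_ih\|^2\lesssim\sqrt n .$$

Almost everywhere on $\{\chi=1\}$, we have $\Delta=\langle W,h\rangle-\sum_i\langle Z_i,\partial_ih\rangle$. By (5), replacing each $\partial_ih$ with $R_i[M_i]$ changes this by $\tilde O(1)$. ∎

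### A.5 Proof of Lemma 6.4

All quantities in this proof are polynomially bounded, with $h$ restricted to the support of $\chi$. Atypical events therefore do not affect our moment estimates. Condition on typical start rows.

Write $W=\sum_sW_s$, where $W_s=\sum_b(S_{sb}Z_{sb}-M_{sb})$. These vectors are independent, and they have expectation zero by (7). Typically $\|W_s\|_\infty\lesssim\sqrt n$, and

$$\langle W_s,v\rangle\lesssim\|v\|\quad\text{for }v\text{ independent of the rows of }s.\tag{14}$$

Truncation and Hoeffding's inequality give $\|W\|_\infty\lesssim n$ and $\langle W,f_a/\bar f\rangle\lesssim\sqrt n$. By Lemma 5.2,

$$\langle W,h\rangle=\frac1k\sum_a\langle W,Y_a/\bar f\rangle+\tilde O(n^{1/3}).\tag{15}$$

Fix $a$. Write $Y_a/\bar f=\sum_su_s$, where $u_s=\frac\gamma nf_a(s)Z_{s\pi_a(s)}/\bar f$ depends only on the rows of $s$. Put $u_{-s}=\sum_{t\ne s}u_t$. Typically $\|u_s\|\lesssim1/n$ and $\|u_{-s}\|\lesssim n^{-1/2}$.

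**Off-diagonal terms.** Independence and $\mathbb EW_s=0$ give

$$\mathbb E\Big(\sum_s\langle W_s,u_{-s}\rangle\Big)^2=\sum_s\mathbb E\langle W_s,u_{-s}\rangle^2+\sum_{s\ne t}\mathbb E\big[\langle W_s,u_t\rangle\langle W_t,u_s\rangle\big].$$

By (14), this is $\tilde O(1)$.

**Diagonal terms.** By Lemma 5.1, $\langle Z_{sb}Z_{sb'}/\bar f\rangle=\beta\,\mathbf 1[b=b']+\tilde O(n^{-1/2})$. Hence

$$\langle W_s,u_s\rangle=\frac\gamma nf_a(s)\big(\beta S_{s\pi_a(s)}+\tilde O(1)\big).$$

The variables $S_{s\pi_a(s)}$ are independent, identically distributed and typically $\tilde O(\sqrt n)$. Since $\langle f_a\rangle=1$, Hoeffding's inequality gives

$$\sum_s\langle W_s,u_s\rangle=\gamma\beta\,\mathbb ES_{1\pi_a(1)}+\tilde O(1).$$

**The constant.** Let $G=\sqrt n\langle Z_{11},r_a\rangle$, with continuous distribution function $\Psi$. By symmetry among the actions,

$$\mathbb ES_{1\pi_a(1)}=k\,\mathbb E\big[S_{11}\Psi(G)^{k-1}\big].$$

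Let $\Phi$ be the standard normal distribution function. By Lemma 5.1(d), replacing $\Psi^{k-1}$ with $\phi(x)=\Phi(x/\sigma)^{k-1}$ costs $\tilde O(1)$. Typically $\langle M_{11},r_a\rangle=1+\tilde O(n^{-1/2})$, so (7) gives

$$k\,\mathbb E[S_{11}\phi(G)]=k\sqrt n\,\mathbb E\big[\phi'(G)\langle M_{11},r_a\rangle\big]=k\sqrt n\,\mathbb E\phi'(G)+\tilde O(1).$$

The function $\phi'$ has bounded variation. So Lemma 5.1(d) lets us replace $G$ with $\sigma N$, for a standard Gaussian $N$, again at cost $\tilde O(1)$. Gaussian integration by parts gives

$$k\,\mathbb E\phi'(\sigma N)=\frac k\sigma\,\mathbb E\big[N\Phi(N)^{k-1}\big]=\frac{m_k}\sigma .$$

Thus each $\langle W,Y_a/\bar f\rangle$ equals $\gamma\beta m_k\sqrt n/\sigma=c\sqrt n$, up to $\tilde O(1)$ in $L^1$. Substituting into (15) completes the proof. ∎
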